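# Exact Convergence of Sample-Path Optimization at the Kinks of a Steady-State Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state function of a queueing network with discrete service times can have a dense set of kinks. This set has measure zero, and we ask whether the optimum lies in it. For the cycle time of a primitive max-plus system with lattice inputs and a linear cost in $d$ parameters, we show that the minimum is sharp for all cost vectors outside a closed set of Hausdorff dimension $d-1$. If the data are rational, so is the minimizer. One finite simulation run, closed into a loop, has exactly this minimizer, except with exponentially small probability. The error of gradient descent is then of the order of the stepsize, however slowly the sample grows. No regeneration or loss of memory is assumed. A companion result covers nonconvex regenerative averages.

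**Key Words.** Sample-path optimization, sharp minima, subdifferentials, max-plus algebra, discrete event dynamic systems.

## 1. Introduction

Shapiro and Wardi (Ref. 1) analyzed a descent method in which the steady-state function of a discrete event system is replaced by sample functions of increasing precision. They proved one convergence theorem for smooth limits and another for nondifferentiable convex limits. The second was motivated by their finding (Ref. 2) that a steady-state function can have a dense set of kinks. The kinks of a convex function form a null set, so it is natural to ask which situation is met at the solution. We show that, with lattice inputs and linear costs, the solution is almost always a corner, and that simulation can therefore find it exactly.

Consider a system whose row vector of event times $T_n\in\mathbb R^m$ obeys

$$T_n(j)=\max_i\,[T_{n-1}(i)+A_{\xi_n}(\theta)_{ij}],\qquad T_0=0,$$

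where the inputs $\xi_n$ are independent and identically distributed (iid) and $\theta\in\mathbb R^d$. Closed cyclic queues and production lines with blocking have this form (Ref. 3). Products of the system matrices are taken in the max-plus sense, $(PQ)_{ij}=\max_l(P_{il}+Q_{lj})$. Let $\rho(P)$ be the largest mean weight of a cycle in the weighted graph of $P$. We use two sample functions,

$$\tilde f_n(\theta)=n^{-1}\max_jT_n(j),\qquad f_n(\theta)=n^{-1}\rho\big(A_{\xi_1}(\theta)\cdots A_{\xi_n}(\theta)\big).\tag{1}$$

The first is the usual one. The second imposes a periodic boundary condition: it is the cycle time obtained when the inputs $\xi_1,\dots,\xi_n$ are repeated forever. Computing it requires propagating $m$ vectors instead of one and solving one $m\times m$ cycle mean problem. Both functions converge to the cycle time $f(\theta)$. Given a polytope $\Theta$ with nonempty interior and $c\in\mathbb R^d$, the problem is

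$$\min_{\theta\in\Theta}\ f(\theta)-c^T\theta.\tag{2}$$

Although $f$ need not be affine on any open set, we prove that (2) has a sharp minimum for all $c$ outside a closed set of dimension $d-1$. We also prove that $\partial f_n(\theta)$ converges to the whole of $\partial f(\theta)$ at every fixed $\theta$, with probability one (w.p.1). Together, these facts show that the sample problem eventually has exactly the solution of (2). The last two statements are false for $\tilde f_n$.

We now describe the closest earlier work. Consistency of sample-path optimization for convex steady-state functions is established in Refs. 4 and 5. Robinson (Ref. 6) showed that sample subgradients approach $\partial f(\theta)$; they need not fill it. Exact convergence with exponentially small failure probability was discovered by Shapiro and Homem-de-Mello (Ref. 7). They treat averages of iid convex functions, assuming either a sharp minimum or a piecewise linear problem with finitely many scenarios. Our passage from directional derivatives to exactness is theirs. Tian and Royset (Ref. 8) have recently relaxed the convexity, polyhedrality, and distributional requirements, again for iid averages. A cycle time is not given as such an average, it involves infinitely many scenarios, and its sharpness has to be proved.

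Staircase-like derivatives are familiar from disordered spin chains at zero temperature (Ref. 9). Foss, Konstantopoulos, and Pyatkin (Ref. 10) located all the kinks of a last passage constant, using regeneration points common to a whole range of parameters. For max-plus systems, regeneration comes from the memory loss property (Ref. 11), which holds for matrices outside finitely many hyperplanes (Ref. 12). This genericity does not help here, because the optimum can stay on those hyperplanes for an open set of costs. We rely instead on the structure of max-plus semigroups found by Merlet (Ref. 13) and by Guillon, Izhakian, Mairesse, and Merlet (Ref. 14). Lemma 2.1 below is a version of their results, proved in the form that we need.

Section 2 contains the results on sharpness and exact convergence. Section 3 proves the law of large numbers for subdifferentials on which exactness rests. Section 4 treats nonconvex regenerative averages, and Section 5 gives conclusions.

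## 2. Exact Convergence Results

Fix affine functions $\varphi_1,\dots,\varphi_J$ on $\mathbb R^d$, with a common Lipschitz constant $L>0$, and put

$$\mathcal L_N=\Big\{\sum_j n_j\varphi_j:\ n_j\in\mathbb Z,\ \sum_j|n_j|\le N\Big\},\qquad \mathcal L=\bigcup_N\mathcal L_N.$$

The set $\mathcal L_N$ has $O(N^J)$ members, each $NL$-Lipschitz. We make the following assumptions.

**Assumption 2.1.** The $\xi_n$ are iid letters from a countable alphabet. Each letter $b$ has positive probability and an integer size $s(b)\ge1$, and $\mathbb E\,e^{\epsilon s(\xi_1)}<\infty$ for some $\epsilon>0$.

**Assumption 2.2.** Each entry of $A_b(\cdot)$ is either identically $-\infty$ or a maximum of members of $\mathcal L_{s(b)}$.

**Assumption 2.3.** Each row and each column of each $A_b$ has a finite entry. Some product of these matrices is finite, that is, has only finite entries.

The first two assumptions cover every finite alphabet with convex polyhedral entries. They also cover service times $\theta_j\eta+\eta'$ with geometric or Poisson variables $\eta,\eta'$. The third holds, for instance, if the finite entries define a fixed strongly connected aperiodic graph.

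For a word $u=b_1\cdots b_n$, write $|u|=n$, $A_u=A_{b_1}\cdots A_{b_n}$, and $s(u)=\sum_i s(b_i)$. The finite entries of $A_u$ are maxima of members of $\mathcal L_{s(u)}$. For a real vector $z$, define

$$\nu_z(P)=\max_{i,j}\,(P_{ij}+z_j-z_i).$$

We will use the elementary relations

$$\rho(PQ)=\rho(QP),\qquad \rho(P)\le\nu_z(P),\qquad \nu_z(PQ)\le\nu_z(P)+\nu_z(Q).\tag{3}$$

By Kingman's subadditive ergodic theorem, $\tilde f_n$ converges w.p.1 to a finite, deterministic, convex function $f$. By Assumption 2.3, $A_{\xi_1\cdots\xi_{n_0}}$ is finite for some random $n_0$. For $n\ge n_0$, two entries in a column of $A_{\xi_1\cdots\xi_n}(\theta)$ differ by at most $R(\theta)=2s(\xi_1\cdots\xi_{n_0})\max_j|\varphi_j(\theta)|$. Since $\rho$ dominates the diagonal entries,

$$0\le\tilde f_n(\theta)-f_n(\theta)\le R(\theta)/n,\qquad n\ge n_0.\tag{4}$$

In particular, $f_n\to f$ w.p.1.

**Example 2.1.** Take three equally likely matrices,

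$$\begin{pmatrix}\theta&0\\-\infty&0\end{pmatrix},\qquad \begin{pmatrix}-1&0\\-\infty&0\end{pmatrix},\qquad \begin{pmatrix}0&0\\0&0\end{pmatrix}.$$

Between occurrences of the third matrix, the best path collects the maximum of a random walk with steps $\theta$ and $-1$. Kac's formula for the expected maximum gives

$$f(\theta)=\sum_{n\ge1}\frac1{n\,3^{n+1}}\sum_{i=0}^n\binom ni\,(i\theta-n+i)^+ .$$

This function has a kink at every positive rational.

Let $V$ be the set of points of $\Theta$ that are the unique solution of a finite system of equations, each of which is either $h(\theta)=0$ with $h\in\mathcal L$ or the equation of a facet of $\Theta$. The set $V$ is countable and does not depend on the probabilities of the letters. It consists of rational points if the $\varphi_j$ and $\Theta$ are rational.

**Theorem 2.1.** Suppose that Assumptions 2.1–2.3 hold. There is a closed set $\mathcal E\subset\mathbb R^d$, of Hausdorff dimension $d-1$, with the following property. For every $c\notin\mathcal E$, there are $\theta^*\in V$ and $\alpha>0$ such that

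$$f(\theta)-c^T\theta\ge f(\theta^*)-c^T\theta^*+3\alpha\|\theta-\theta^*\|,\qquad\theta\in\Theta.\tag{5}$$

Moreover, $\theta^*$ is a locally constant function of $c\notin\mathcal E$.

The proof uses two lemmas. In the first, $\theta$ is fixed and omitted from the notation. The empty word is allowed for $x$ and $y$, and corresponds to the identity matrix.

**Lemma 2.1.** There are a nonempty word $w$ and finite matrices $B$ and $C$, of sizes $m\times r$ and $r\times m$, such that $A_w=BC$ and the matrices $M_x=CA_xB$ have the following properties.

(a) For all words $x,y$, we have $M_xM_y=M_{xwy}$ and $\rho(M_xM_y)=\rho(M_x)+\rho(M_y)$.

(b) For every $x$, exactly one permutation $\sigma_x$ satisfies $\sum_k(M_x)_{k,\sigma_x(k)}=r\rho(M_x)$.

(c) There are $z\in\mathbb R^m$ and $\zeta\in\mathbb R^r$ such that, for every $x$,

$$\nu_z(A_{xw})=\rho(A_{xw})=\rho(M_x)=\nu_\zeta(M_x).$$

**Proof.** Every finite $m\times m$ matrix is a product of two such matrices. Hence, we can choose a factorization $A_w=BC$ with $r$ minimal over all nonempty words. Clearly, $M_xM_y=M_{xwy}$. Since $BM_xC=A_{wxw}$, no $M_x$ is a product of finite matrices with inner dimension less than $r$.

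Let $M$ be one of the $M_x$. The cyclicity theorem (Ref. 3) states that, for a finite matrix $M$, there is $p\ge1$ such that $M^{n+p}=M^n+p\rho(M)$ for all large $n$. Thus, $F=M^q-q\rho(M)$ satisfies $F^2=F$ for a suitable multiple $q$ of $r!$. We claim that

$$F_{kk}=0,\qquad F_{kl}+F_{lk}<0\quad(k\ne l).\tag{6}$$

Idempotence gives $F_{ik}+F_{kj}\le F_{ij}$ and $F_{kk}\le0$. An optimal path for $F_{ij}=(F^{r+2})_{ij}$ repeats an interior node $k$, so $F_{ij}\le F_{ik}+F_{kk}+F_{kj}$. It follows that

$$F_{ij}=\max_{k:\,F_{kk}=0}(F_{ik}+F_{kj}).$$

By minimality of $r$, every $F_{kk}$ is zero. If $F_{kl}+F_{lk}=0$ for some $k\ne l$, then

$$F_{il}+F_{lj}=F_{il}+F_{lk}+F_{kl}+F_{lj}\le F_{ik}+F_{kj}.$$

The index $l$ could then be dropped from the maximum, contrary to minimality. This proves (6).

By (6), each node is the base of a closed path of $q$ steps and weight $q\rho(M)$. Two such paths with different bases are never at the same node at the same time; otherwise, exchanging their tails would contradict (6). If $M=M_xM_y$, the same holds when each step is split optimally into two half-steps.

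Let $\operatorname{per}M$ be the largest weight of a permutation in $M$. Decomposition into cycles gives $\operatorname{per}M\le r\rho(M)$. The $r$ disjoint closed paths define a permutation at each step, so $qr\rho(M)\le q\operatorname{per}M$. Hence, $\operatorname{per}M=r\rho(M)$. For $M=M_xM_y$, the half-steps give

$$r\rho(M)\le\operatorname{per}M_x+\operatorname{per}M_y\le\operatorname{per}M=r\rho(M),$$

which proves (a).

All cycles of an optimal permutation have mean $\rho(M)$. Following it for $q$ steps therefore gives a closed path of weight $q\rho(M)$. If $\sigma\ne\sigma'$ were both optimal, there would be $k\ne l$ with $\sigma(k)=\sigma'(l)$, and two such paths would meet. This proves (b).

By (3), $\rho(A_{xw})=\rho(M_x)$. By (a), the finite matrices $P_x=A_{xw}-\rho(M_x)$ satisfy $P_xP_y=P_{xwy}$. Their diagonal entries are nonpositive, and two entries in a row differ by at most the range of the entries of $A_w$. Thus,

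$$z_i=\sup_x\max_j(P_x)_{ij}$$

is finite, and the semigroup property gives $(P_x)_{ij}+z_j\le z_i$. In other words, $A_{xw}z\le\rho(M_x)+z$. With $\zeta=Cz$, we obtain $M_x\zeta=CA_{xw}z\le\rho(M_x)+\zeta$. Together with (3), this proves (c). □

Given a nonempty word $w$ and $\delta\in(0,1)$, we cut the input sequence into blocks as follows. Whenever the letters read since the last cut form a word ending in $w$, we cut with probability $\delta$, using an independent coin. The blocks $U_t=X_tw$, $t\ge1$, are iid, every word is a possible value of $X_1$, and

$$\mu=\mathbb E|U_1|\ge1/\delta.$$

The length $|U_1|$ has a geometrically bounded tail. The size $s(U_1)$ has an exponential moment because, for small $\epsilon>0$,

$$\mathbb E\,e^{\epsilon s(U_1)}\le\sum_n\mathbb P(|U_1|=n)^{1/2}\big(\mathbb E\,e^{2\epsilon s(\xi_1)}\big)^{n/2}<\infty.$$

**Lemma 2.2.** Take $\delta=1/2$ and put $G_w(\theta,z)=\mu^{-1}\mathbb E\,\nu_z(A_{U_1}(\theta))$. For every $\theta$,

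$$f(\theta)=\min_{w,\,z}G_w(\theta,z),\tag{7}$$

and the minimum is attained.

**Proof.** By (3), $\rho(A_{U_1\cdots U_K})\le\sum_{t\le K}\nu_z(A_{U_t})$. Equality holds for the pair $(w,z)$ supplied by Lemma 2.1 at $\theta$. Divide by $|U_1\cdots U_K|$ and let $K\to\infty$. □

A *cell* of a finite family of affine functions is a maximal nonempty set on which each function has a constant sign, positive, negative, or zero. A family of $M$ functions on $\mathbb R^D$ has $O(M^D)$ cells. Each cell is relatively open in the affine subspace defined by the functions that vanish on it.

**Proof of Theorem 2.1.** Suppose that some $\theta\notin V$ solves (2), and choose $(w,z)$ attaining (7) at $\theta$. Then $(\theta,z)$ minimizes $G_w(\theta',z')-c^T\theta'$ over $\Theta\times\mathbb R^m$. We show that this confines $c$ to a small set depending only on $w$.

Fix $N$. Consider the affine functions defining the facets of $\Theta$, together with all the functions

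$$h(\theta')+(z'_j-z'_i)-(z'_l-z'_k),\qquad h\in\mathcal L_{2N}.$$

They have $O(N^{J(d+m)})$ cells in $\mathbb R^{d+m}$. Let $Z$ be the affine hull of the cell containing $(\theta,z)$. It is defined by at most $d+m$ equations: some facet equations and, in ordinary matrix notation, a system

$$\mathbf h(\theta')+Qz'=0.$$

The components of $\mathbf h$ lie in $\mathcal L_{2N}$. The entries of $Q$ are integers in $[-2,2]$, so $Q$ belongs to a finite set independent of $N$.

The projection of $Z$ on $\mathbb R^d$ is defined by these facet equations and by $\kappa^T\mathbf h(\theta')=0$, where $\kappa$ runs through an integer basis of the left kernel of $Q$. Each $\kappa^T\mathbf h$ belongs to $\mathcal L$. Since $\theta\notin V$, the projection is not a single point. Let $e$ be a unit vector parallel to it, and put $e'=-Q^\dagger(\nabla\mathbf h)e$, where $Q^\dagger$ is the pseudoinverse and $\nabla\mathbf h$ is the Jacobian. Then $(e,e')$ is parallel to $Z$, and $\|e'\|\le L_0N$ with $L_0$ independent of $N$. We make one such choice for each cell.

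For small $\lambda$ of either sign, $(\theta+\lambda e,z+\lambda e')$ stays in the cell, and hence is feasible. Split $G_w$ into the contributions of the events $\{s(U_1)\le N\}$ and $\{s(U_1)>N\}$.

If $s(u)\le N$, then $\nu_{z'}(A_u(\theta'))$ is a maximum of functions $h(\theta')+z'_j-z'_i$ with $h\in\mathcal L_N$. Their order is constant on the cell. Thus, the first contribution is affine on the cell, and its slope $\psi$ in the direction $(e,e')$ depends only on $w$, $N$, and the cell. The second contribution is Lipschitz in $\lambda$ with constant

$$\epsilon_N=\mu^{-1}\mathbb E\big[Ls(U_1)+2L_0N;\ s(U_1)>N\big]=O(\exp(-\gamma N)),$$

for some $\gamma=\gamma(w)>0$. Optimality for both signs of $\lambda$ gives

$$|c^Te-\psi|\le\epsilon_N.\tag{8}$$

Hence, for every $N$, the vector $c$ lies in a union of $O(N^{J(d+m)})$ slabs of the form (8). Let $\mathcal E_w$ be the intersection of these unions over $N$. A bounded part of $\mathcal E_w$ can be covered by $O(N^{J(d+m)}\exp(\gamma N(d-1)))$ balls of radius $\exp(-\gamma N)$. Therefore, $\mathcal E_w$ has dimension at most $d-1$.

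For $v\in V$, let $\Lambda_v$ be the closed convex set of costs for which $v$ solves (2). Define

$$\mathcal E=\mathbb R^d\setminus\bigcup_{v\in V}\operatorname{int}\Lambda_v.$$

This closed set is covered by the countably many sets $\mathcal E_w$ and the boundaries of the $\Lambda_v$. Its dimension is thus at most $d-1$.

If $c\notin\mathcal E$, some $\Lambda_{\theta^*}$ contains a closed ball of radius $3\alpha>0$ about $c$. Optimality of $\theta^*$ for the cost $c+3\alpha(\theta-\theta^*)/\|\theta-\theta^*\|$ gives (5). In particular, the sets $\operatorname{int}\Lambda_v$ are disjoint, and $\theta^*$ is locally constant. Since $f$ is Lipschitz, $\operatorname{int}\Lambda_v$ is nonempty for every vertex $v$ of $\Theta$. Hence, $\mathcal E$ separates $\mathbb R^d$, and its dimension is at least $d-1$. □

We turn to the sample problem. The next proof uses Theorem 3.1, which depends only on Lemma 2.1 and the block construction.

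**Theorem 2.2.** Suppose that Assumptions 2.1–2.3 hold and $c\notin\mathcal E$. There are $\beta,\gamma>0$ such that, with probability at least $1-\beta e^{-\gamma n}$,

$$f_n(\theta)-c^T\theta\ge f_n(\theta^*)-c^T\theta^*+\alpha\|\theta-\theta^*\|,\qquad\text{for all }\theta\in\Theta.\tag{9}$$

Consequently, w.p.1, $\theta^*$ is the unique minimizer of $f_n(\theta)-c^T\theta$ over $\Theta$ for all large $n$. The minimizers of $\tilde f_n(\theta)-c^T\theta$ are within $O(1/n)$ of $\theta^*$, w.p.1.

**Proof.** Put $L_1=L(\mathbb E\,s(\xi_1)+1)+\|c\|$. By Chernoff's bound, $f_n(\theta)-c^T\theta$ is $L_1$-Lipschitz on $\mathbb R^d$, except with exponentially small probability. By (5), $f'(\theta^*;e)-c^Te\ge3\alpha$ for every feasible unit direction $e$ at $\theta^*$.

Apply Theorem 3.1(i), with $\epsilon=\alpha$, to a finite $(\alpha/L_1)$-net of these directions. Except with exponentially small probability, $f_n'(\theta^*;e)-c^Te\ge\alpha$ for all feasible unit directions. Convexity gives (9). The remaining statements follow from the Borel–Cantelli lemma and (4). □

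**Remark 2.1.** The optimum is also insensitive to small errors in the input law. Replace the letter probabilities $p_b$ by positive probabilities $p_b'\le e^{\gamma/2}p_b$. Under the new law, (9) fails with probability at most $\beta e^{-\gamma n/2}$. Letting $n\to\infty$, we see that the same $\theta^*$ is the unique solution of the new problem.

Consider now the algorithm of Ref. 1, with projection $\Pi$ onto $\Theta$, applied along one simulation run:

$$\theta_{k+1}=\Pi[\theta_k-a_k(g_k-c)],\qquad g_k\in\partial f_{n_k}(\theta_k).\tag{10}$$

The stepsizes $a_k>0$ and the sample sizes $n_k$ may be random.

**Corollary 2.1.** Under the assumptions of Theorem 2.2, suppose that $n_k\to\infty$, $\sum_ka_k=\infty$, and $a_{k+1}/a_k\to1$, w.p.1. Then $\|\theta_k-\theta^*\|=O(a_k)$, w.p.1.

**Proof.** We use the standard estimate for a sharp minimum (cf. Ref. 15). Put $\Delta_k=\|\theta_k-\theta^*\|$. For large $k$, (9) holds with $n=n_k$ and $\|g_k-c\|\le L_1$, so

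$$\Delta_{k+1}^2\le\Delta_k^2-2\alpha a_k\Delta_k+a_k^2L_1^2.$$

If $\Delta_k\ge a_kL_1^2/\alpha$, this gives $\Delta_{k+1}\le\Delta_k-\alpha a_k/2$. Otherwise, $\Delta_{k+1}\le L_2a_k$, where $L_2=L_1^2/\alpha+L_1$. Since $\sum a_k=\infty$, the second case occurs infinitely often. For large $k$, we also have $L_2a_{k-1}\le(L_2+\alpha/2)a_k$. By induction, $\Delta_{k+1}\le L_2a_k$ from some index on. □

For example, $a_k=1/k$ gives an error $O(1/k)$ even when $n_k$ grows like $\log\log k$.

**Remark 2.2.** The existence of a finite product cannot be omitted from Assumption 2.3. Let $A_{\xi}$ be a $2\times2$ matrix with diagonal $(\theta,\xi)$ and other entries $-\infty$, where $\xi$ is Bernoulli with an irrational mean $p$. Then $f(\theta)=\max(\theta,p)$. For $\Theta=[0,1]$ and all $c\in(0,1)$, the solution is $p$, while the sample solution is the sample mean.

## 3. Convergence of the Subdifferentials

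Pointwise convergence of convex functions implies

$$\limsup_{n\to\infty}f_n'(\theta;e)\le f'(\theta;e).\tag{11}$$

Exactness needs the opposite inequality, which can fail for the usual sample function.

**Example 3.1.** Let $\Theta=[-1/2,1/2]$ and take a single $3\times3$ matrix, with $A_{11}=\theta$, $A_{22}=-\theta$, $A_{31}=1$, and all other entries equal to $-3$. A path with $j\ge1$ arcs of weight $-3$ uses the arc $(3,1)$ at most $j+1$ times, so it is not optimal. Hence,

$$f(\theta)=f_n(\theta)=|\theta|,\qquad n\tilde f_n(\theta)=\max\{1+(n-1)\theta,\,-n\theta\}.$$

Thus, $\partial\tilde f_n(0)=\{1-1/n\}$, whereas $\partial f(0)=[-1,1]$. For every $|c|<1$, the solution is $0$, but the minimizer based on $\tilde f_n$ is $-1/(2n-1)$ for large $n$. The rate $O(1/n)$ in Theorem 2.2 is therefore attained.

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold, and fix any $\theta\in\mathbb R^d$.

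(i) For every unit vector $e$ and $\epsilon>0$, there are $\beta,\gamma>0$ such that

$$\mathbb P\{f_n'(\theta;e)<f'(\theta;e)-\epsilon\}\le\beta\exp(-\gamma n).$$

(ii) W.p.1, $\partial f_n(\theta)\to\partial f(\theta)$ in the Hausdorff metric.

**Remark 3.1.** If no nonzero member of $\mathcal L$ vanishes at $\theta$, then every $f_n$ is differentiable at $\theta$, and by (ii), so is $f$. In particular, for $d=1$ and rational data, $f$ is differentiable at every irrational point. By Theorem 2.1, its derivative increases only by jumps.

We prepare the proof. Take $w,B,C,\zeta$, and the permutations $\sigma_x$ from Lemma 2.1 at $\theta$. For $\lambda\ge0$, put

$$M_x(\lambda)=CA_x(\theta+\lambda e)B,$$

with $B$ and $C$ held fixed. The entries of $A_w(\theta+\lambda e)$ and $BC$ differ by at most $H\lambda$, where $H=Ls(w)$. By (3), for any words $x_1,\dots,x_K$,

$$\Big|\rho\big(A_{x_1w\cdots x_Kw}(\theta+\lambda e)\big)-\rho\big(M_{x_1}(\lambda)\cdots M_{x_K}(\lambda)\big)\Big|\le KH\lambda.\tag{12}$$

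Given these words, call a sequence of nodes $k_0,\dots,k_K$ *tight* if, for each $t$,

$$(M_{x_t})_{k_{t-1}k_t}+\zeta_{k_t}-\zeta_{k_{t-1}}=\rho(M_{x_t}).\tag{13}$$

Call it a *lane* if $k_t=\sigma_{x_t}(k_{t-1})$ for each $t$. There are $r$ lanes, and at each time they occupy all $r$ nodes. Every lane is tight: the left side of (13) never exceeds the right side, by Lemma 2.1(c), and their sums over the lanes agree, by Lemma 2.1(b).

Let $D_x(k,l)$ be the right derivative of $M_x(\lambda)_{kl}$ at $0$. Its absolute value is at most $Ls(x)$. For each orbit $\Gamma$ of the group generated by the $\sigma_x$, put

$$\bar D_\Gamma(x)=|\Gamma|^{-1}\sum_{k\in\Gamma}D_x(k,\sigma_x(k)).$$

Form the blocks $U_t=X_tw$ with any $\delta\in(0,1)$, and let $\chi=\max_\Gamma\mathbb E\,\bar D_\Gamma(X_1)$.

**Lemma 3.1.** We have $\mu f'(\theta;e)\le\chi+H$.

**Proof.** Group the blocks $K$ at a time. By (3), (12), and the strong law of large numbers,

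$$\mu f(\theta+\lambda e)\le K^{-1}\mathbb E\,\nu_\zeta\big(M_{X_1}(\lambda)\cdots M_{X_K}(\lambda)\big)+H\lambda.$$

At $\lambda=0$, both sides equal $\mathbb E\rho(M_{X_1})$, by Lemma 2.1. The quantity under the expectation is a maximum over sequences of nodes, attained at $\lambda=0$ precisely by the tight ones. Dominated convergence yields

$$\mu f'(\theta;e)\le K^{-1}\mathbb E\Psi_K+H,\qquad \Psi_K=\max_{\text{tight}}\ \sum_{t=1}^KD_{X_t}(k_{t-1},k_t).\tag{14}$$

We claim that a tight sequence never returns to a lane that it has left. Suppose that it is on lane 1 at time $t_1$, on lane 2 at time $t_2$, and on lane 1 at time $t_3$, where $t_1<t_2<t_3$. On $[t_1,t_3]$, form one path by following the sequence until $t_2$ and lane 2 afterward. Form another by following lane 2 until $t_2$ and the sequence afterward. Both paths are tight, and they exchange the endpoints of the two lanes. With the other $r-2$ lanes, they give a second optimal permutation for $M_{X_{t_1+1}}\cdots M_{X_{t_3}}$. This contradicts Lemma 2.1(a) and (b).

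Hence, a tight sequence consists of at most $r$ segments of lanes, joined by at most $r-1$ single steps.

A lane is a Markov chain on an orbit $\Gamma$. Its transition matrix is doubly stochastic, and it is irreducible because $X_1$ takes every word as a value. The partial sums $\Sigma_t$ of the derivatives along this lane therefore satisfy

$$\Sigma_t/t\to\mathbb E\,\bar D_\Gamma(X_1)\le\chi,\qquad\text{w.p.1}.$$

It follows that $\max_{t\le K}|\Sigma_t-t\,\mathbb E\bar D_\Gamma(X_1)|=o(K)$. Also, $\max_{t\le K}s(X_t)=o(K)$. Thus, $\Psi_K\le K\chi+o(K)$, w.p.1. The variables $\Psi_K/K$ are uniformly integrable, since $|\Psi_K|\le L\sum_{t\le K}s(X_t)$. Letting $K\to\infty$ in (14) completes the proof. □

**Proof of Theorem 3.1.** Choose $\delta$ so small that $2H/\mu\le\epsilon/2$. Write

$$\xi_1\cdots\xi_n=X_1w\cdots X_Kw\,y,$$

where $K$ is the number of completed blocks and $y$ is a prefix of $U_{K+1}$. When $K\ge1$, put $x_1=yX_1$ and $x_t=X_t$ for $t\ge2$. The first relation in (3) gives the identity

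$$nf_n(\cdot)=\rho(A_{x_1w\cdots x_Kw}(\cdot)).$$

This is where the periodic boundary condition is used.

Let $\Gamma$ attain the maximum defining $\chi$. The lanes starting in $\Gamma$ define a permutation of $\Gamma$, and each of its cycles has mean at most $\rho$. Hence,

$$\rho\big(M_{x_1}(\lambda)\cdots M_{x_K}(\lambda)\big)\ge|\Gamma|^{-1}\sum_{t=1}^K\sum_{k\in\Gamma}M_{x_t}(\lambda)_{k,\sigma_{x_t}(k)}.$$

Equality holds at $\lambda=0$, by (13) and Lemma 2.1(a). Using (12) and differentiating, we obtain

$$nf_n'(\theta;e)\ge\bar D_\Gamma(yX_1)+\sum_{t=2}^K\bar D_\Gamma(X_t)-KH.\tag{15}$$

The variables $|U_t|$, $s(U_t)$, and $|\bar D_\Gamma(X_t)|$ have exponential moments. By Chernoff's bound, for each $\epsilon'>0$, the following hold except with probability exponentially small in $n$:

$$\Big|\frac Kn-\frac1\mu\Big|\le\epsilon',\qquad \max_{t\le n+1}s(U_t)\le\epsilon'n,\qquad \max_{j\le n}\Big|\sum_{t=2}^j\bar D_\Gamma(X_t)-j\chi\Big|\le\epsilon'n.$$

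For small $\epsilon'$, these inequalities, (15), and Lemma 3.1 give

$$f_n'(\theta;e)\ge(\chi-H)/\mu-\epsilon/2\ge f'(\theta;e)-\epsilon.$$

This proves (i).

By (i), the Borel–Cantelli lemma, and (11), we have $f_n'(\theta;e)\to f'(\theta;e)$ w.p.1 on a countable dense set of directions. These are the support functions of the subdifferentials. By convexity, they converge uniformly on the unit sphere (Ref. 16, Theorem 10.8), which is (ii). □

## 4. Nonconvex Regenerative Averages

For mean delays, convexity can be dropped if the system has regeneration times common to all parameters. In this section, $\partial$ is the generalized gradient of Clarke (Ref. 17), and $\Theta'$ is an open convex neighborhood of $\Theta$.

**Assumption 4.1.** The triples $(Y_i,\tau_i,S_i)$ are iid. The cycle length $\tau_i\ge1$ does not depend on $\theta$ and has finite mean. The positive integer $S_i$ has moments of all orders. The function $Y_i$ is continuous on $\Theta'$ and agrees at each point with some member of $\mathcal L_{S_i}$.

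We now put

$$f=\frac{\mathbb EY_1}{\mathbb E\tau_1},\qquad f_n=\frac{\sum_{i\le n}Y_i}{\sum_{i\le n}\tau_i}.$$

For example, consider a first-come, first-served queue with one or several servers, whose service and interarrival times lie in $\mathcal L_{s(\xi_i)}$, under Assumption 2.1. Suppose that the queues for $\theta\in\Theta'$ are dominated by one queue, driven by the same inputs, whose cycle lengths have all moments. Let $Y_i$ be the total delay in a cycle of the dominating queue. Assumption 4.1 then holds, with $S_i$ equal to $2\tau_i$ times the total size of the letters in the cycle.

Call $\theta\in\Theta$ stationary for a function $h$ if $c\in\partial h(\theta)+\mathcal N(\theta)$, where $\mathcal N(\theta)$ is the normal cone to $\Theta$.

**Theorem 4.1.** Suppose that Assumption 4.1 holds. For every $c$ outside a closed set of Hausdorff dimension at most $d-1$, the stationary points for $f$ form a finite subset of $V$. W.p.1, the stationary points for $f_n$ form exactly the same set for all large $n$.

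**Proof.** Fix $N$, and consider the cells of $\mathcal L_{2N}$ together with the functions defining the facets of $\Theta$. There are $O(N^{Jd})$ cells. If $S_1\le N$, continuity forces $Y_1$ to equal a single member of $\mathcal L_N$ on the intersection of each open cell with $\Theta'$. There are thus finitely many such functions, all $NL$-Lipschitz. Put

$$h_N=\frac{\mathbb E[Y_1;\,S_1\le N]}{\mathbb E\tau_1},\qquad \epsilon_N=\frac{L\,\mathbb E[S_1;\,S_1>N]}{\mathbb E\tau_1}.$$

Apply the strong law to the frequencies of these finitely many functions and to $S_i1_{\{S_i>N\}}$. Writing $\operatorname{Lip}$ for the Lipschitz constant on $\Theta'$, we get

$$\operatorname{Lip}(f-h_N)\le\epsilon_N,\qquad \limsup_n\operatorname{Lip}(f_n-h_N)\le\epsilon_N\quad\text{w.p.1}.\tag{16}$$

This is an elementary instance of the law of large numbers in Ref. 8.

The set $\partial h_N(\theta)$ is the convex hull of the gradients of $h_N$ on the open cells whose closures contain $\theta$. Therefore, the polyhedron $Q_N(\theta)=\partial h_N(\theta)+\mathcal N(\theta)$ depends only on the cell of $\theta$. If that cell is not a single point, it contains an open segment through $\theta$. All these gradients have the same component along the segment, and $\mathcal N(\theta)$ is orthogonal to it. Hence, $Q_N(\theta)$ can have interior points only when the cell is a single point. Such points are finite in number and belong to $V$.

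Let $\mathcal E_N$ be the closed $\epsilon_N$-neighborhood of the union of the boundaries of the polyhedra $Q_N(\theta)$. For any $q>0$, we have $\epsilon_N\le N^{-q}$ for large $N$. The part of the boundary of a convex set inside a fixed ball can be covered by $O(\epsilon^{1-d})$ balls of radius $\epsilon$, uniformly in the set. A bounded part of $\mathcal E_N$ can thus be covered by $O(N^{Jd+q(d-1)})$ balls of radius $N^{-q}$. Since $q$ is arbitrary, the closed set $\bigcap_N\mathcal E_N$ has dimension at most $d-1$.

Suppose that $c\notin\mathcal E_N$ for some $N$. There is $\epsilon>\epsilon_N$ such that, for every $\theta\in\Theta$, the closed ball of radius $\epsilon$ about $c$ is either contained in $Q_N(\theta)$ or disjoint from it. Let $\operatorname{Lip}(h-h_N)<\epsilon$. By the sum rule for generalized gradients, the closed convex set $\partial h(\theta)+\mathcal N(\theta)$ is at Hausdorff distance less than $\epsilon$ from $Q_N(\theta)$. It contains $c$ in the first case, by the separation theorem, and does not in the second. Thus, $h$ and $h_N$ have the same stationary points, and these are one-point cells. By (16), this applies to $f$, and to $f_n$ for large $n$. □

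**Remark 4.1.** Discrete inputs and piecewise affine sample paths do not by themselves produce sharp minima. Assign jobs of iid lengths $Z_n$, equally likely to be $1$ or $\theta\in[1,2]$, to the less loaded of two machines. The gap between the loads satisfies $W_n=|W_{n-1}-Z_n|$, with $W_0=0$, and stays in $[0,2]$. Sum the identity

$$W_n^2-W_{n-1}^2=Z_n^2-2Z_nW_{n-1}$$

and apply the strong law for bounded martingale differences. This gives

$$n^{-1}\sum_{i\le n}W_i\to\frac{\mathbb EZ_1^2}{2\,\mathbb EZ_1}=\frac{1+\theta^2}{2+2\theta},$$

a smooth, strictly convex limit. Some structure, such as the max-plus form in Section 2 or the common regeneration above, is therefore needed.

## 5. Conclusions

For primitive max-plus systems with lattice inputs, the optimum under a linear cost is a sharp corner, except for a set of costs of the smallest possible dimension. A periodic sample function reproduces the entire subdifferential there, whether or not the system regenerates. A finite run then yields the exact steady-state optimum, and the sampling error eventually disappears from the error bound for gradient descent. For regenerative averages, the same exactness holds for all stationary points, without convexity.

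The constants depend on $c$ and may deteriorate near the exceptional set, so the results give no sample size valid for all costs. Whether Theorem 2.1 extends to cycle times of systems involving minima as well as maxima is left open.
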